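\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\rm T}}

\title{Zero-Fill Incomplete Cholesky Preconditioning of the Model Poisson Problem with Polylogarithmic Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the standard finite-difference Dirichlet Laplacian on a cubic grid of side $n$, in any fixed dimension $d\ge2$ and in the natural ordering. With no fill-in, incomplete Cholesky factorization gives a condition number of order $n^2$, and its modified versions give order $n$. We prove that other values on the same non-zero pattern give a condition number that is polylogarithmic in $n$. We also prove that every choice of values gives at least a constant times $(\log n)^{1/3}$. The factor is built from a random walk that is designed so that both the walk and its dual are hard to predict. The exponent in the upper bound is large, and no claim is made about practical performance.
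\end{abstract}

\section{Introduction}
\label{sec:intro}

An incomplete Cholesky preconditioner for a symmetric positive definite matrix $A$ is a product $LL\T$, where $L$ is sparse and lower triangular. Its quality is measured by the condition number $\kappa(L)$, the ratio of the extreme eigenvalues of $(LL\T)^{-1}A$. The factor is said to have \emph{zero fill} if $L_{i,j}\ne0$ only where $A_{i,j}\ne0$. This is the pattern used by IC(0), SSOR and modified incomplete Cholesky (MIC). We ask how good a factor with this pattern can be.

The discussion is limited to the model problem on which these methods have traditionally been compared. Let $\Omega=\{1,\dots,n\}^d$, ordered lexicographically. Let $A$ have diagonal entries $2d$, and entries $-1$ between grid neighbors. If $x$ is extended by zero outside $\Omega$, and $\nabla_ix(z)=x(z)-x(z-e_i)$, then
\[
x\T Ax=\sum_{z\in\Z^d}\sum_{i=1}^d|\nabla_ix(z)|^2 .
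\]

\begin{theorem}
\label{thm:upper}
For every $d\ge2$ there is a constant $C_d$ such that, for every $n\ge2$, the model matrix $A$ has a zero-fill lower triangular factor $L$ with
\[
LL\T\preceq A\preceq C_d(\log n)^{30d}\,LL\T .
\]
The factor has unit diagonal and nonpositive off-diagonal entries.
\end{theorem}

\begin{theorem}
\label{thm:lower}
For every $d\ge2$ there is a constant $c_d>0$ such that every real nonsingular zero-fill lower triangular factor $L$ for the model matrix has $\kappa(L)\ge c_d(\log n)^{1/3}$.
\end{theorem}

Thus the best zero-fill condition number is unbounded, but grows more slowly than any power of $n$. Conjugate gradient with the factor of Theorem~\ref{thm:upper} needs polylogarithmically many iterations per digit of accuracy. It has the same storage and the same work per iteration as with IC(0). There is no reordering, no coarse grid, and no entry that couples distant points.

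We now review earlier work. IC(0) is due to Meijerink and van der Vorst \cite{mv}, and it leaves the condition number of the model problem at order $n^2$. The factorizations of Dupont, Kendall and Rachford \cite{dkr}, Axelsson \cite{axelsson} and Gustafsson \cite{gustafsson} reduce it to order $n$; see \cite{chanelman} for a Fourier analysis. Greenbaum and Rodrigue \cite{gr} asked for the best preconditioner with a given pattern for the five-point matrix, and studied the question numerically on small grids. To our knowledge, $O(n)$ has remained the best bound for zero fill in the natural ordering.

A second line of work obtains better bounds by changing both the ordering and the pattern. It includes repeated red-black factorization \cite{brand}, and the randomized factorizations of Kyng and Sachdeva \cite{ks} with their practical descendants \cite{cast,gks}. Kyng, Lee, Peng, Sachdeva and Spielman \cite{klpss} proved that a factor of linear size can give a bounded condition number, when the algorithm chooses the ordering and the positions of the entries. These results apply to all graph Laplacians. Theorem~\ref{thm:upper} concerns one family of matrices, but uses neither freedom.

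Our starting point is the stochastic preconditioner of Qian and Sapatnekar \cite{qs}. They read each row of a triangular factor as the distribution of the node at which a random walk first reaches an earlier node, and they estimate that distribution by simulation. We use this reading in the opposite direction: we design a walk that only steps to earlier \emph{neighbors}, and take its transition probabilities as the factor. With constant transition probabilities, such a walk spreads over a distance of order $\sqrt t$ in $t$ steps. This is the intuitive reason for the order $n$ barrier. Our walk spreads over a distance of nearly $t$.

Nearest-neighbor processes that spread this fast were constructed by Benjamini, Pemantle and Peres \cite{bpp} and by H\"aggstr\"om and Mossel \cite{hm}, and we borrow the word \emph{unpredictable} from them. Their processes have memory. A triangular factor requires a Markov chain, and we need estimates from every starting point and for most starting times. We also need the same estimates for the dual chain in the sense of Siegmund \cite{siegmund}.

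Section~\ref{sec:game} constructs such a chain, and Section~\ref{sec:proof} proves the estimates. Section~\ref{sec:precond} derives Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The letters $c$ and $C$ denote positive constants that depend only on $d$.

\section{The Random Walk Game}
\label{sec:game}

In this section the game is played on a line. Its time variable will later become the direction of the forward substitution.

\subsection{The Game on a Line}

A \emph{step} is a linear map on sequences of the form
\[
(Px)(s)=(1-p(s))\,x(s)+p(s)\,x(s-1),\qquad p:\Z\to[0,1].
\]
Let $\nabla x(s)=x(s)-x(s-1)$. Then $\nabla P=K\nabla$, where the \emph{dual} step is
\[
(Kg)(s)=(1-p(s))\,g(s)+p(s-1)\,g(s-1).
\]
The rows of $P$ and the columns of $K$ sum to one. Both matrices have $\ell_2$ norm at most $\sqrt2$. We write $\|\cdot\|_{\max}$ for the largest entry of a nonnegative matrix.

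\begin{lemma}
\label{lem:norm}
Let $P$ be a product of $h$ steps, and let $K$ be the product of their duals. Then
\[
\|P\|^2\le(h+1)\|P\|_{\max},\qquad \|\nabla P\|^2\le4\|P\|_{\max}\|K\|_{\max}.
\]
\end{lemma}

\begin{proof}
The squared norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. A column of $P$ has at most $h+1$ non-zero entries, which gives the first bound.

A step samples the piecewise linear interpolant of $x$ at the nondecreasing points $s-p(s)$. It therefore preserves unimodality, and every column of $P$ is unimodal. Hence the absolute column sums of $\nabla P$ are at most $2\|P\|_{\max}$. The transpose of a dual step samples at the nondecreasing points $s+p(s)$, so every row of $K$ is unimodal. Hence the absolute row sums of $K\nabla=\nabla P$ are at most $2\|K\|_{\max}$.
\end{proof}

A \emph{tick} is a pair of consecutive steps, and time is counted in ticks. Given a sequence of ticks, let $P(t,t')$ be the product of the steps between times $t'$ and $t$. Let $K(t,t')$ be the product of their duals.

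Fix a time horizon $T$ larger than an absolute constant, and put
\[
H=2\lceil2\log_2T\rceil,\qquad M=H^3,\qquad Q=H^4,\qquad \beta=Q+2H,
\]
\[
r_j=H^3Q^j,\qquad \ell_j=Mr_j,\qquad T_j=\ell_0\beta^j .
\]
Let $J$ be the least index with $T_J\ge T$. Then $J\ge2$ and $\log_2(2r_J)+1+J\le H$. The following proposition is the main ingredient of Theorem~\ref{thm:upper}.

\begin{proposition}
\label{prop:main}
There is a two-way infinite sequence of ticks with the following property. For every $0\le k<J$ there are $T_k$-periodic functions $F_k$ and $G_k$, each with sum at most $H^{20}$ over a period, such that
\[
\|P(t,t')\|_{\max}\le F_k(t'),\qquad \|K(t,t')\|_{\max}\le G_k(t)
\qquad\text{whenever } t-t'\ge2T_{k+1}.
\]
Moreover $F_0\ge1$ and $G_0\ge1$.
\end{proposition}

\subsection{The Game on a Forest}

Consider a two-way infinite row of finite trees, in which each node is a leaf or has three children. The left and right children are called \emph{outer}. Every node has type S or type E. The types of the roots alternate. Outer children have the type of their parent, and a middle child has the other type.

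Read from left to right, the leaves then alternate in type, and the first and last leaves below a node have the type of that node. We identify the S-leaves with the sites of $\Z$, which carry the values $x(s)$. The E-leaves are the links between consecutive sites.

To \emph{expand} a leaf is to give it three children. To \emph{contract} a node whose children are leaves is to delete those children. These operations act on the values as follows.
\begin{itemize}
\item Expanding an S-leaf duplicates its value.
\item Contracting an S-node replaces its two values by their average.
\item Expanding an E-leaf inserts the average of the two adjacent values.
\item Contracting an E-node discards the value of its middle child.
\end{itemize}
A \emph{move} at a node first expands a leaf in the subtree of one child, and then contracts a node in the subtree of another child. Its direction records which of these two children lies further to the left.

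\begin{lemma}
\label{lem:move}
Suppose that moves with the same direction are made at nodes with disjoint subtrees, with all expansions done first. The resulting map on values is a step, up to a translation of $\Z$. The transpose of its dual is given by the same four rules, with time reversed and the types S and E interchanged.
\end{lemma}

\begin{proof}
Suppose that each contraction lies to the right of the corresponding expansion. The values between the two are shifted one place to the right, and the other old values stay in place. The value created at either end, at a site $s$ say, is one of $x(s)$, $x(s-1)$ and their average. So the map is a step. In the opposite direction, $x(s+1)$ takes the place of $x(s-1)$, and a translation by one site turns the map into a step.

Now follow the differences $g=\nabla x$, which live on the E-leaves. Expanding an E-leaf splits its difference into two halves, and contracting an E-node adds its two differences. Expanding an S-leaf inserts a zero difference. Contracting an S-node gives half of its middle difference to each adjacent link. The transposes of these four operations are, respectively, averaging two values, duplicating a value, discarding a value, and inserting the average of two neighbors. Transposition reverses their order, so expansions again come first.
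\end{proof}

Translations do not affect $\|\cdot\|_{\max}$, and we ignore them from now on.

We name nodes by their addresses in infinite ternary trees, so that a node may be absent at a given time. The \emph{size} of a node is the number of non-leaf nodes in its subtree. A node is \emph{empty} if its size is zero, that is, if it is a leaf or is absent. A node must be a leaf before it can disappear.

Suppose $v$ lies $h\ge0$ generations below $u$. Let $\omega(u,v)=2^{-h}$ if the path from $u$ to $v$ uses only outer children, and let $\omega(u,v)=0$ otherwise.

\begin{lemma}
\label{lem:erase}
Consider any sequence of moves, and times $t'\le m\le t$. Suppose that every node that is empty at some time in $[t',m]$ is also empty at some time in $[m,t]$. Let $v$ be an S-leaf at time $t'$. Let $u$ be $v$ or an ancestor of $v$, and suppose that $u$ is empty at some time in $[t',m]$. Then every entry of column $v$ of $P(t,t')$ is at most $\omega(u,v)$.
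\end{lemma}

\begin{proof}
The four rules imply two facts.

(i) As long as an S-node $y$ is present, the values below it are updated only from values below it, and their weighted mean $\sum_s\omega(y,s)x(s)$ is conserved. Once $y$ has been a leaf, all values below it equal this mean.

(ii) As long as an E-node is present, the values below it are never used to update values outside it. Once it has been a leaf, its earlier values have no further effect.

Start with $x=e_v$ at time $t'$. Among the nodes that are empty at some time in $[t',m]$, let $\mathcal C$ consist of the highest ones. They are present throughout $[t',m]$, and their subtrees partition the leaves. By (i), at time $m$ the values below an S-node $y\in\mathcal C$ are zero, unless $y$ is $v$ or an ancestor of $v$. In that case $y$ is at or above $u$, and the values equal $\omega(y,v)\le\omega(u,v)$.

Every E-node of $\mathcal C$ is a leaf at some time in $[m,t]$. By (ii), each value at time $t$ is therefore a convex combination of the values held at time $m$ below the S-nodes of $\mathcal C$.
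\end{proof}

\subsection{The Schedule}

Every root will have size $2r_J$ at all times. The shape of the forest is controlled by a parameter $\alpha\in[0,1]$ at each node. If a node has size $N\ge1$, its left and right children have sizes
\begin{equation}
\label{eq:shape}
\big\lceil\alpha\lfloor(N-1)/2\rfloor\big\rceil
\quad\text{and}\quad
\big\lceil\alpha\lceil(N-1)/2\rceil\big\rceil ,
\end{equation}
and the middle child receives what remains of $N-1$. Increasing $N$ by one increases the size of exactly one child by one. By induction, changing the size of a subtree by one is a single expansion or contraction.

The \emph{width} $\lambda$ is the size without rounding. A root has width $2r_J$, and the children of a node of width $\lambda$ have widths $\alpha\lambda/2$, $(1-\alpha)\lambda$ and $\alpha\lambda/2$. A node of width zero is empty.

A node is at rest, with $\alpha=\alpha_0=1-1/H$, unless the following procedure has made it \emph{active}.

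\begin{center}
\small
\begin{tabular}{l}
\hline
\texttt{Segment of level $j$, for a given owner:}\\
\quad\texttt{if $j=0$, perform $\ell_0$ ticks of the owner;}\\
\quad\texttt{otherwise run $Q/2$ segments of level $j-1$ for the owner,}\\
\qquad\texttt{then a sweep of level $j$,}\\
\qquad\texttt{then $Q/2$ segments of level $j-1$ for the owner.}\\[3pt]
\texttt{Sweep of level $j\ge1$:}\\
\quad\texttt{activate the highest nodes of width at most $r_j$;}\\
\quad\texttt{run $2H$ segments of level $j-1$ owned by this sweep;}\\
\quad\texttt{deactivate these nodes.}\\
\hline
\end{tabular}
\end{center}

Each tick of a level-$j$ sweep changes the common parameter of its active nodes by $\pm1/r_j$, along the route $\alpha_0\to1\to0\to\alpha_0$. This takes $2r_j=2H\ell_{j-1}$ ticks. Each of the $2H$ segments moves $\alpha$ between two consecutive multiples of $1/H$.

The whole schedule is an endless repetition of level-$J$ segments, for an owner whose ticks do nothing. A level-$j$ segment has duration $T_j$ and contains $\ell_j$ ticks of its owner. A sweep is \emph{running} at time $t$ if it contains the tick that starts at $t$, possibly inside a nested sweep.

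\begin{lemma}
\label{lem:sweep}
The nodes activated by a level-$j$ sweep have widths in $(r_j/H,r_j]$. When the sweep starts, they and all their descendants are at rest. Every proper descendant of an activated node is empty at some time during the sweep.
\end{lemma}

\begin{proof}
Use induction on the depth of nesting. A running sweep of level $j'>j$ is paused in the middle of one of its own segments of level at least $j$. Its parameter is therefore at distance at least $\ell_j/(2r_{j'})$ from both $0$ and $1$. The children of its active nodes have width greater than
\[
\frac{r_{j'}}{H}\cdot\frac{\ell_j}{4r_{j'}}>r_j .
\]
So a newly activated node, its descendants and its parent are all at rest. The parent has width greater than $r_j$, and passes at least a fraction $1/H$ of it to each child. Finally, the middle child of an active node is empty when $\alpha=1$, and the outer children are empty when $\alpha=0$.
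\end{proof}

In particular, the width and size of an active node stay fixed during its sweep. Every infinite downward path from a root contains exactly one active node of each running sweep. A child of a node at rest has at most half the size of that node. Hence the depth of the forest is at most $\log_2(2r_J)+1+J\le H$. The rounding in (\ref{eq:shape}) adds an error of at most $3$ per generation, so every node satisfies
\begin{equation}
\label{eq:round}
|\,\text{size}-\text{width}\,|\le3H .
\end{equation}

An active node of level $j$ thus has size at most $2r_j$, and one tick changes each quantity in (\ref{eq:shape}) by at most one. We update first all left children and then all right children, each time compensating in the middle child. By Lemma~\ref{lem:move}, a tick is then a pair of steps, as required. A node that is empty in the middle of a tick is also empty at one of its ends, so we need only consider integer times.

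\section{Proof of Unpredictability}
\label{sec:proof}

In this section we prove Proposition~\ref{prop:main}. Section~\ref{sec:return} verifies the hypothesis of Lemma~\ref{lem:erase}, Section~\ref{sec:weight} bounds the weight in its conclusion, and Section~\ref{sec:average} sums that bound over time.

Fix $k<J$, a level-$k$ segment $\sigma$ that lasts from time $m_0$ to time $m$, and a time $t'\in[m_0,m)$. Put $\delta=\min(t'-m_0,\,m-t')$. Let $q(t)$ count the ticks of the owner of $\sigma$ between $m_0$ and $t$.

The \emph{base width} $\bar\lambda(u,t)$ is the width that $u$ would have at time $t$ if all running sweeps of level at most $k$ had parameter $\alpha_0$. It equals the width at both ends of $\sigma$. A downward path meets at most one active node of the owner, so $\bar\lambda(u,\cdot)$ is a nonnegative affine function of $q\in[0,\ell_k]$. Therefore
\begin{equation}
\label{eq:growth}
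q(t_1)\,\bar\lambda(u,t_2)\le q(t_2)\,\bar\lambda(u,t_1),
\qquad m_0\le t_1\le t_2\le m .
\end{equation}
The corresponding inequality holds in a segment of any level.

\subsection{The Return of Empty Nodes}
\label{sec:return}

\begin{lemma}
\label{lem:return}
If $\delta\ge T_1$, every node that is empty at some time in $[t',m]$ is also empty at some time in $[m,\,t'+2T_{k+1}]$.
\end{lemma}

\begin{proof}
Let $u$ be empty at time $t_1\in[t',m]$. By (\ref{eq:round}), its width is then at most $3H$.

Suppose that some sweep of level at most $k$ is running at $t_1$, and let $j$ be the level of the outermost one. Then $q(t_1)\ge\ell_j/2$. The active nodes of this sweep have width greater than $r_j/H>3H$, so $u$ is a proper descendant of one of them. Hence the parent of $u$ has base width at most $r_j$. By (\ref{eq:growth}), the width of the parent at time $m$ is at most $2r_j\ell_k/\ell_j=2r_k$.

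If no such sweep is running, then $\bar\lambda(u,t_1)\le3H$ and $q(t_1)\ge\ell_0$. So the width of $u$ at time $m$ is at most $3H\ell_k/\ell_0\le2r_k/H$.

Let $m'$ be the next time after $m$ at which a level-$(k+1)$ sweep starts. That sweep ends by time $t'+2T_{k+1}$. We claim that between $m$ and $m'$ the width of any node either vanishes at some time or grows by a factor of at most $Q/2$. Let $\Sigma$ be the level-$(k+1)$ segment that contains $\sigma$. There are three cases.
\begin{itemize}
\item If $\sigma$ precedes the sweep in the middle of $\Sigma$, the claim is (\ref{eq:growth}) applied to $\Sigma$.
\item If $\sigma$ follows that sweep, the width at most doubles by the end of $\Sigma$. In the next level-$(k+1)$ segment, the parameter of the owner is initially a multiple of $\ell_{k+1}$ ticks away from each of $0$ and $1$. So the width is either zero at the start of that segment, or grows by a factor of at most $3/2$ during its first half. The total factor is at most $3$.
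\item If $\sigma$ belongs to that sweep, its parameter at time $m$ is a multiple of $1/H$. So the width is either zero, or grows by a factor of at most $H$ by the end of the sweep. The argument of the previous case then applies, and $3H\le Q/2$.
\end{itemize}

If the width of $u$ or of its parent vanishes, then $u$ is empty at that time. Otherwise, at time $m'$, either the parent has width at most $r_{k+1}$, or $u$ has width at most $r_{k+1}/H$. In both cases $u$ is a proper descendant of a node activated at $m'$, and Lemma~\ref{lem:sweep} applies.
\end{proof}

\subsection{The Weight of a Site}
\label{sec:weight}

To a running level-$j$ sweep with parameter $i/r_j$ we assign the factor
\[
f=\frac{r_j}{\max\{1,\min(i,\,r_j-i)\}} .
\]
Let $W_k(t)\ge1$ be the product of these factors over the sweeps of level at most $k$ that are running at time $t$. The function $W_k$ is $T_k$-periodic.

\begin{lemma}
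\label{lem:weight}
Let $\delta\ge T_1$, and let $v$ be a leaf at time $t'$. Then there is a node $u$, equal to $v$ or above it, that is empty at some time in $[t',m]$ and satisfies
\[
\omega(u,v)\le384H^{14}\,W_k(t')/\delta .
\]
\end{lemma}

\begin{proof}
Let $i$ be the largest index with $T_i\le m-t'$, so that $1\le i<k$. The last level-$i$ segment of $\sigma$ lies in $[t',m]$. Let its middle sweep start at time $t_1$. No other sweep of level at most $k$ is running then.

Extend the path from the root to $v$ downward in any way. Let $y$ be the child, on this path, of the node activated at $t_1$. By Lemma~\ref{lem:sweep}, $y$ is empty at some time in $[t',m]$, and $\bar\lambda(y,t_1)>r_i/H^2$.

For every $j\le J$ we have $T_j=\ell_j(1+2H/Q)^j\le2\ell_j$. It follows that $r_i\ge(m-t')/(2\beta M)$. By considering the longest initial segment of $\sigma$ that is complete at time $t'$, it also follows that $q(t')\ge(t'-m_0)/(2\beta)$. Since $q(t_1)\le\ell_k\le m-m_0$, inequality (\ref{eq:growth}) gives
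\begin{equation}
\label{eq:wide}
\bar\lambda(y,t')\ge\frac{q(t')}{\ell_k}\cdot\frac{r_i}{H^2}
\ge\frac{\delta}{8\beta^2MH^2}.
\end{equation}

The leaf $v$ has width at most $3H$ at time $t'$. Restore the running sweeps of level at most $k$ to the parameter $\alpha_0$, from the innermost outward. Each restoration multiplies the width of $v$ by at most the factor $f$ of that sweep. The only exception is an innermost sweep with parameter $0$ or $1$ that gives $v$ width zero; restoring it gives $v$ a width of at most $r_j=f$. Hence
\begin{equation}
\label{eq:narrow}
\bar\lambda(v,t')\le3HW_k(t').
\end{equation}

Let $u$ be the higher of $y$ and $v$. We may assume that $\omega(u,v)=2^{-h}$, where $h\le H$. No node at or below $y$ is active in a sweep of level greater than $k$. Therefore
\[
\bar\lambda(v,t')=(\alpha_0/2)^h\,\bar\lambda(u,t')
\ge\tfrac14\,2^{-h}\,\bar\lambda(y,t').
\]
Combining this with (\ref{eq:wide}), (\ref{eq:narrow}) and $\beta\le2H^4$ proves the lemma.
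\end{proof}

Lemmas~\ref{lem:erase}, \ref{lem:return} and \ref{lem:weight} show that, whenever $t-t'\ge2T_{k+1}$,
\begin{equation}
\label{eq:F}
\|P(t,t')\|_{\max}\le F_k(t'):=\frac{768H^{14}\,W_k(t')}{1+\delta}.
\end{equation}
If $\delta<T_1$, this holds trivially, because the right-hand side is at least one. In particular $F_0\ge1$.

\subsection{The Sum over a Segment}
\label{sec:average}

Let $R_j$ be the sum of $W_j$ over the duration of a level-$j$ sweep. The sweep's own ticks visit each parameter value at most twice, and contribute at most $4r_j(2+\ln r_j)\le8Hr_j$.

For $j'<j$, its own segments start a level-$j'$ sweep whenever $r_j\alpha$ is an odd multiple of $\ell_{j'}/2$. The sum of its factor $f$ over these occasions is at most $8Hr_j/\ell_{j'}$. Hence
\[
\frac{R_j}{r_j}\le8H+\frac{8H}{M}\sum_{1\le j'<j}\frac{R_{j'}}{r_{j'}} .
\]
Since $M=H^3$ and $J\le H$, induction gives $R_j\le16Hr_j$. The sum of $W_i$ over a level-$i$ segment is therefore
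\begin{equation}
\label{eq:mean}
\ell_i+\sum_{j=1}^i\frac{\ell_i}{\ell_j}R_j\le2\ell_i .
\end{equation}

Now sum $W_k(t')/(1+\delta)$ over $\sigma$. For $1\le i\le k$, the times with $T_{i-1}\le\delta<T_i$ lie in the first or last level-$i$ segment of $\sigma$, where $W_k=W_i$. By (\ref{eq:mean}), they contribute at most $4\ell_i/T_{i-1}\le4Q$. The times with $\delta<T_0$ have $W_k=1$, and also contribute at most $4Q$. The total is at most $4H^5$. So the sum of $F_k$ over a period is at most $3072H^{19}\le H^{20}$.

It remains to treat $K$. By Lemma~\ref{lem:move}, $K(t,t')\T$ is the propagator of the forest game with time reversed and types interchanged. The reversed schedule has the same description as the original one, with two differences: a sweep visits $\alpha=0$ before $\alpha=1$, and the two halves of a tick are exchanged. Neither order was used above. So the same proof applies, with $G_k$ the mirror image of (\ref{eq:F}). This completes the proof of Proposition~\ref{prop:main}.

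\section{The Preconditioner}
\label{sec:precond}

We first place the game on the lattice $\Z^d$, and then account for the Dirichlet boundary.

\subsection{The Game on the Lattice}

The \emph{height} of $z\in\Z^d$ is $z_1+\dots+z_d$. We identify the points of any one height with $\Z^{d-1}$, through their first $d-1$ coordinates. Given probabilities $p_1(z),\dots,p_d(z)$ with sum one, define
\[
(\mathcal B\phi)(z)=\phi(z)-\sum_ip_i(z)\,\phi(z-e_i)=\sum_ip_i(z)\nabla_i\phi(z).
\]
Suppose that at some height we set $p_a(z)=p(z_a)$ and $p_d(z)=1-p(z_a)$, for one index $a<d$. Then forward substitution for $\mathcal B\phi=\eta$ applies the step $p$ along coordinate $a$, and adds $\eta$.

Take $T=\max(dn,C)$, and group the positive heights into \emph{rounds} of $2(d-1)$ heights each. In round $t$, for $a=1,\dots,d-1$ in turn, apply along coordinate $a$ the two steps of the tick that ends at time $t+s_a$. Here $s_1,\dots,s_{d-1}$ are integer shifts. Their purpose is to keep the large values of $F_k$ in different coordinates from coinciding.

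\begin{lemma}
\label{lem:lattice}
The shifts can be chosen so that the following holds. If $\phi$ vanishes at heights at most $0$, and $\eta=\mathcal B\phi$ has finite support, then
\[
\sum_{{\rm height}(z)\le dn}\ \sum_{i=1}^d|\nabla_i\phi(z)|^2\le\Gamma\|\eta\|^2,
\qquad \Gamma=CH^{28d+2}.
\]
\end{lemma}

\begin{proof}
Let $X_t\in\ell_2(\Z^{d-1})$ be $\phi$ at the last height of round $t$. Steps along different coordinates commute, so
\[
X_t=\sum_{t'=1}^t\Big(\bigotimes_{a<d}P(t+s_a,\,t'+s_a)\Big)\xi_{t'} ,
\]
where $\|\xi_{t'}\|$ is at most $C$ times the norm of $\eta$ on round $t'$.

Each $\nabla_i\phi(z)$ equals $\eta(z)$ plus a bounded combination of differences within the preceding height. In one step, the norm of the differences within a height grows by at most a constant factor, plus a multiple of the norm of $\eta$ at that height. It therefore suffices to bound $\sum_{t\le T}\|\nabla X_t\|^2$, with $\nabla$ acting along one coordinate, say the first.

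For $0\le k\le J-2$, put $\Delta_k=2T_{k+2}\le8H^8T_k$. Assign the pair $(t,t')$ to the least $k$ with $t-t'<\Delta_k$. Proposition~\ref{prop:main} applies to every pair in class $k$; for $k=0$ this is because $F_0,G_0\ge1$. By Lemma~\ref{lem:norm}, the map from $\xi_{t'}$ to $\nabla X_t$ has squared norm at most
\[
4\,G_k(t+s_1)\,U_k(t'),
\qquad U_k(t')=(2\Delta_k)^{d-2}\prod_{a<d}F_k(t'+s_a).
\]
The sum of $G_k$ over $\Delta_k$ consecutive times is at most $8H^{28}$. Let $S_k$ be the corresponding sum of $U_k$, which by periodicity does not depend on the window. By the Cauchy--Schwarz inequality, the pairs in class $k$ define an operator from $(\xi_{t'})$ to $(\nabla X_t)$ of squared norm at most $32H^{28}S_k$. The sum of these operators has squared norm at most $32JH^{28}\sum_kS_k$.

Choose the shifts independently and uniformly modulo $T_J$. Then
\[
\mathbb E\,S_k\le\Delta_k(2\Delta_k)^{d-2}(H^{20}/T_k)^{d-1}\le CH^{28(d-1)} .
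\]
With probability at least $1/2$ we have $\sum_kS_k\le CJH^{28(d-1)}$. This one event serves all $d-1$ coordinates. Since $J\le H$, the lemma follows.
\end{proof}

For $d=2$ the sums $S_k$ do not depend on the shift, and the construction is deterministic.

\subsection{The Boundary}

Let $w(z)=\prod_i(n+1-z_i)$. Given $x$ on $\Omega$, put $\phi=x/w$ on $\Omega$ and $\phi=0$ elsewhere. For $z\in\Omega$ define
\begin{equation}
\label{eq:Y}
(Yx)(z)=w(z)(\mathcal B\phi)(z)
=x(z)-\sum_ip_i(z)\,\frac{n+1-z_i}{n+2-z_i}\,x(z-e_i).
\end{equation}
The matrix $Y$ is unit lower triangular, has zero fill, and has nonpositive off-diagonal entries.

On an edge, with primes marking one of its ends,
\[
(w\phi-w'\phi')^2=ww'(\phi-\phi')^2+(w-w')(w\phi^2-w'\phi'^2).
\]
The last terms sum to zero over all edges, because $w$ is discrete harmonic. Also $w$ vanishes on the faces $z_i=n+1$. Hence
\begin{equation}
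\label{eq:ground}
x\T Ax=\sum_{z\in\Omega}\sum_iw(z)\,w(z-e_i)\,|\nabla_i\phi(z)|^2 .
\end{equation}
For $z\in\Omega$ we have $w(z)\le w(z-e_i)\le2w(z)$. Since $|\mathcal B\phi|^2\le\sum_i|\nabla_i\phi|^2$, it follows that $Y\T Y\preceq A$.

For the other inequality, let $\Omega_\rho=\{z\in\Omega:w(z)\ge\rho\}$. Apply Lemma~\ref{lem:lattice} to the solution $\psi$ of $\mathcal B\psi=\mathbf 1_{\Omega_\rho}\mathcal B\phi$ that vanishes at heights at most $0$. This solution vanishes outside the positive orthant. Each predecessor $z-e_i$ of a point of $\Omega_\rho$ lies either in $\Omega_\rho$ or outside that orthant. So $\psi=\phi$ on $\Omega_\rho$ and at its predecessors, and
\[
\sum_{z\in\Omega_\rho}\sum_i|\nabla_i\phi(z)|^2
\le\Gamma\sum_{z\in\Omega_\rho}|\mathcal B\phi(z)|^2 .
\]
Multiply by $2\rho$, integrate over $\rho>0$, and use (\ref{eq:ground}). The result is $A\preceq2\Gamma\,Y\T Y$.

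Finally, as in \cite{qs}, let ${\rm rev}(\cdot)$ reverse the order of the rows and of the columns of a matrix. Put $L=({\rm rev}(Y))\T$. Then $L$ is a zero-fill unit lower triangular matrix, and $LL\T={\rm rev}(Y\T Y)$. Since ${\rm rev}(A)=A$ and $28d+2\le30d$, Theorem~\ref{thm:upper} is proved.

\section{Proof of the Lower Bound}
\label{sec:lower}

A zero-fill factor acts like a real first-order differential operator, and so it obeys an approximate chain rule. We use this to turn one local null vector into many approximate ones.

Let $B={\rm rev}(L\T)$ and $\kappa=\kappa(L)$, and write $E(x)=x^*Ax$. After scaling,
\[
E(x)/\kappa\le\|Bx\|^2\le E(x)
\]
for all complex $x$. We may assume that $n$ is large and that $\kappa\le\log n$. The entries of $B$ are bounded by $\sqrt{2d}$, so
\[
(Bx)(z)=a_0(z)x(z)+\sum_{i=1}^da_i(z)\nabla_ix(z),
\qquad |a_1|,\dots,|a_d|\le C .
\]
In particular $\|a_0x\|^2\le CE(x)$. Taking for $x$ a cutoff function shows that the sum of $a_0^2$ over the central cube of side $n/2$ is at most $Cn^{d-2}$.

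Let $m=\lfloor n^{1/(d+1)}\rfloor$. By averaging, we can translate the coordinates so that the cube $\Lambda=[-2m,2m]^d$ lies inside $\Omega$ and
\begin{equation}
\label{eq:a0}
\sum_{z\in\Lambda}a_0(z)^2\le Cm^d/n^2 .
\end{equation}

\subsection{A Local Null Vector}

Choose a real function $h$ supported in $\Lambda$, with $|\nabla_ih|\le C/m$ and with $h=z_1/m$ on $[-m,m]^d$. Let $D=\{z:z_2\le0\}$, and solve $Bx=\mathbf 1_DBh$. The rows of $B$ in $D$ involve only unknowns in $D$. Hence
\[
x=h\ \text{ on }D,\qquad Bx=0\ \text{ outside }D,\qquad
E(x)\le\kappa E(h)\le C\kappa m^{d-2}.
\]
Summing differences along $e_2$ also gives $|x|^2\le C\kappa m^{d-1}$ on $\Lambda$.

Let $\tau=\lfloor\epsilon m/\kappa\rfloor$, with $\epsilon$ a small constant. Let $S$ be the part of $[-m,m]^d$ where $\tau<z_2\le2\tau$. On each layer of $S$ with $z_2$ fixed, the Cauchy--Schwarz inequality gives
\[
\sum|x(z)-z_1/m|^2\le2\tau E(x)\le C\epsilon m^{d-1}.
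\]
So $x$ varies by at least $1/2$ on at least half of the lines of that layer that are parallel to $e_1$. The sum of $|\nabla_1x|$ over the edges inside $S$ is therefore at least $c\tau m^{d-2}$.

Put $\theta=C'\kappa/\tau$, with $C'$ a large constant. The edges with $|\nabla_1x|>\theta$ contribute at most $E(x)/\theta$, which is at most half of this lower bound. There are at most $C\tau m^{d-1}$ other edges, so
\begin{equation}
\label{eq:low}
\sum_{\text{edges in }S,\ |\nabla_1x|\le\theta}|\nabla_1x|^2
\ge c\tau m^{d-3}\ge c\,m^{d-2}/\kappa .
\end{equation}

\subsection{The Test Vectors}

Choose $0\le\chi\le1$, supported in $\Lambda\setminus D$ and equal to one on $S$, with $E(\chi)\le Cm^{d-1}/\tau\le C\kappa m^{d-2}$. For each power of two $\mu\in[1,1/\theta]$, let
\[
y_\mu=\chi\,e^{{\rm i}\mu x}/\mu .
\]
The number of these vectors lies between $c\log n$ and $C\log n$. By (\ref{eq:low}), each has $E(y_\mu)\ge c\,m^{d-2}/\kappa$.

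Where $\chi\ne0$ we have $\sum_{i\ge1}a_i\nabla_ix=-a_0x$. Write $g=(\sum_i|\nabla_ix|^2)^{1/2}$. Expanding the exponential to second order where $\mu g\le1$, and bounding it by one elsewhere, gives
\[
|By_\mu|\le C\Big(\frac1\mu\sum_i|\nabla_i\chi|
+\chi\,|a_0|\,(1+|x|)+\min\{\mu g^2,\,1/\mu\}\Big).
\]
Square this, and sum over $z$ and $\mu$. The first term contributes at most $CE(\chi)$. By (\ref{eq:a0}) and $m^{d+1}\le n$, the second contributes at most $C\kappa m^{2d-1}n^{-2}\log n\le C\kappa m^{d-2}$. The third contributes at most $CE(x)$, because $\sum_\mu\min\{\mu g^2,1/\mu\}^2\le Cg^2$. Therefore
\[
c\,\frac{m^{d-2}\log n}{\kappa}\le\sum_\mu E(y_\mu)
\le\kappa\sum_\mu\|By_\mu\|^2\le C\kappa^2m^{d-2}.
\]
Thus $\kappa^3\ge c\log n$, which proves Theorem~\ref{thm:lower}.

\section{Extensions}

Suppose that the edges of the grid, including the boundary edges, have conductances in an interval $[\gamma_1,\gamma_2]$ with $\gamma_1>0$. The resulting matrix lies between $\gamma_1A$ and $\gamma_2A$. Both bounds on the condition number then hold, with a loss of the factor $\gamma_2/\gamma_1$. Also, the matrix (\ref{eq:Y}) is triangular in every ordering in which $z-e_i$ precedes $z$. The results therefore apply unchanged to the ordering by diagonals, which is used for parallel substitution.

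Several questions remain open. We have not tried to optimize the exponent $30d$, and the correct power of $\log n$ is unknown. With our parameters, the bound improves on that of MIC only for grids far beyond practical size, and we report no numerical experiments. It would be useful to know whether a factor with only a few levels of this structure beats MIC at moderate $n$. Finally, our treatment of the boundary uses the product form of the domain, and we make no claim for irregular domains or for coefficients of unbounded contrast.

\end{document}
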